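# How Much Must a Resilient Mediator Hear?

Claude

*Autonomous unpublished manuscript*

## Abstract

In an information aggregation game, $n$ fully informed senders advise a mediator, who recommends one of two actions to a receiver. Arieli, Geffner and Tennenholtz characterized the outcomes that can be implemented when up to $k$ senders may collude. We ask how many bits the senders must send in the worst case. When two senders always have opposite fixed preferences, the cost of an implementable deterministic outcome is $\Theta(\min\{k,D+1\})$, where $D$ is its monotone circuit depth as a function of the senders' preferences. Coins and private channels save at most a constant factor.

Allowing a small error in the outcome, while keeping resilience exact, changes the answer. For fixed $\delta>0$ and $k\le(1/2-\delta)n$, a public conversation of constant length always suffices. For $k\ge(1/2+\delta)n$, we construct games in which a mediator with private channels needs $O(1)$ bits, while every public conversation needs $\Omega(n/\log n)$ bits if the senders take turns, and $\Omega(n^{1/3})$ if they may speak simultaneously. In other games even a private mediator needs $\Omega(n/\log n)$ bits. None of these bounds uses a complexity assumption.

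## 1 Introduction

A platform that turns expert opinions into recommendations may have access to a great many experts, but it can rarely afford to interview all of them. If the experts were disinterested and knew the relevant facts, there would be no need to: any one of them could name the right action with a single bit. Every further bit is spent on incentives.

We study this expense in the model of Arieli, Geffner and Tennenholtz [5]. There are $n$ senders who know the state of the world, a receiver who chooses between two actions, and a mediator between them. A mechanism is *$k$-resilient* if no group of at most $k$ senders can deviate so that all its members gain. In the mechanisms of [5], every sender reports the whole state. By the revelation principle this loses no outcomes, but it says nothing about how little communication would do. We let the mediator choose adaptively whom to ask and what, and count the bits that it receives.

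Our first result relates this count to monotone computation. Record which action each sender prefers, and try to compute the desired action from these bits with AND and OR gates. Let $D$ be the least depth that suffices. Suppose that there are *opposed advocates*: one sender always wants action 1 and another always wants action 0. Then implementing a deterministic outcome exactly, when this is possible, costs $\Theta(\min\{k,D+1\})$ bits. The mediator can hold a vote among $O(k)$ senders, or have the advocates debate a formula, and nothing is substantially better.

We then allow a small probability of recommending the wrong action, still requiring that no coalition gain anything. If coalitions are bounded away from a majority, a constant number of publicly announced bits suffices in every game. If instead all opponents of the desired action can collude, a public conversation in which senders take turns still needs $\Omega(D/\log n)$ bits.

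Our main result is that private channels can remove this cost. We give games, with coalitions slightly larger than $n/2$, in which the mediator hears $O(1)$ bits and the receiver acts correctly with probability $0.99$. In the same games, no resilient turn-taking public conversation of $o(n/\log n)$ bits lets her do better than $1/2+o(1)$. A polynomial gap remains if public messages may be simultaneous. A long public conversation implements the desired outcome perfectly in these games, so this benefit of mediation cannot be seen by asking only whether that outcome is implementable. The result is asymptotic, and the constants in the construction are very large.

### 1.1 Related Work

The closest work is [5], which uses the resilience notion of Abraham, Dolev, Gonen and Halpern [1]. It determines which outcomes are implementable and gives polynomial-time mediators, but does not minimize communication. Lower bounds on replacing a given resilient mediator by cheap talk appear in [2]. Fadel and Segal [10] and Segal [22] study the communication needed to satisfy individual incentive constraints. Glazer and Rubinstein [13] study short debates with hard evidence.

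In complexity theory, a debate ends with the referee inspecting a trusted input. Brown-Cohen et al. [7] use the game of Karchmer and Wigderson [16], among other tools, to bound how much of such a debate must be read. Our formula debate is the same standard construction, combined with an elimination tournament as in [8]. In our setting there is no trusted input. Every fact comes from someone who may collude with a debater, and this is what forces monotonicity. Feige and Kilian [11] showed that private refereed games capture EXP, whereas public ones capture PSPACE, so privacy helps there if these classes differ. Our separation is an unconditional counterpart for strategic sources of information.

Our private protocol borrows the hidden-coin test of the graph nonisomorphism proof [14]. The accompanying depth bound uses Razborov's rank method [21] in the lifted form of Pitassi and Robere [19, 20], with the equality gadget of de Rezende et al. [9] and an expansion argument in the spirit of [4]. Linear monotone depth bounds are known [19]. What we need, and prove directly, is such a bound for a problem that a private mediator solves at constant cost.

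## 2 Model

An information aggregation game has senders $S=\{1,\dots,n\}$ with $n\ge2$, a receiver, a finite set of states with a common prior, and actions $\{0,1\}$. Each player's utility depends on the state and the action. All senders observe the state. The mediator and the receiver do not.

### 2.1 Protocols

A *protocol* is a finite rooted tree together with an honest strategy for each sender. The tree has three kinds of nodes.

1. At a *chance node*, the mediator privately draws a child from a fixed distribution with full support.
2. At a *query node*, it privately sends a specified question to a specified sender, whose one-bit answer selects one of two children.
3. At a *leaf*, it recommends an action.

A sender's answer may be randomized. It may depend on the state, the current question, and that sender's earlier questions and answers. The *cost* of the protocol is the largest number of query nodes on a path. Questions are free, which only strengthens the lower bounds. The *outcome* $o(\omega)$ is the probability of recommending 1 in state $\omega$ under honest play.

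A *public conversation* is given by a tree of chance nodes, *rounds* and leaves in which every sender always knows the current node. In a round, specified senders simultaneously announce strings of specified lengths, much as in [6], and the joint announcement selects the child. This is a special kind of protocol: the mediator collects the bits in a fixed order, using questions that identify only the current round and the bit requested. The conversation is *sequential* if each round has one bit. The direct mechanisms of [5] are public conversations with one round.

### 2.2 Resilience

A deviating coalition pools its members' questions, answers and randomness as the protocol runs. A protocol is *$k$-resilient*, for $1\le k\le n$, if in no state does a nonempty coalition of at most $k$ senders have a deviation that strictly benefits all its members. This is the state-by-state condition used in [5, Lemma 2]. With two actions it is equivalent to the following.

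> **(R)** In every state, a set of at most $k$ senders who all strictly prefer action $a$ cannot increase the probability that $a$ is recommended.

The receiver sees only the recommendation. Following it is optimal exactly when the outcome is at least as good for her as both constant actions [5, Lemma 1]. This depends only on the outcome, so we concentrate on the senders.

A *target* is a nonconstant map $f$ from states to $\{0,1\}$, such as the receiver's best action. A protocol has *error* $\varepsilon$ if $|o(\omega)-f(\omega)|\le\varepsilon$ for all $\omega$.

Let $x_i^\omega$ be the action that sender $i$ prefers in state $\omega$, with ties broken in favor of $f(\omega)$. The *dissenters* in $\omega$ are
$$K_\omega=\{i:x_i^\omega\ne f(\omega)\}.$$
They all strictly prefer $1-f(\omega)$. The game has *opposed advocates* if some sender strictly prefers 1 in every state and some sender strictly prefers 0 in every state.

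**Definition 1.** The *depth* $D(f)$ is the least depth of a formula $F$, built from variables and two-input AND and OR gates, such that $F(x^\omega)=f(\omega)$ for all $\omega$. A *jury* is a set of senders that is contained in no $K_\omega$, and $t(f)$ is the least size of a jury. Either quantity is $\infty$ if no such object exists.

Opposed advocates form a jury of size two.

**Example 1.** Let the states be the strict preference vectors in which at least two thirds of the senders agree, and let $f$ be the majority's preference. Asking one random sender for its preferred action and recommending that action is $n$-resilient, with cost 1 and error $1/3$. However, $D(f)\ge\log_2(n/3)$. Indeed, a formula with at most $n/3$ variables cannot distinguish the all-zero state from the state in which only those variables are zero.

## 3 Main Results

When $f$ has a $k$-resilient protocol with error 0, let $C_k(f)$ be the least cost of one.

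**Theorem 1.** *For every target $f$ that has a $k$-resilient protocol with error $0$,*
$$\min\Big\{k+1,\ \max\Big(\frac{t(f)}2,\frac{D(f)}3\Big)\Big\}\le C_k(f)\le\min\big\{2k+1,\ t(f)(D(f)+2)\big\}.$$
*The upper bound is achieved by a sequential public conversation without chance nodes. In particular, if the game has opposed advocates, then $C_k(f)=\Theta(\min\{k,D(f)+1\})$.*

Thus, with opposed advocates, privacy and randomness are of little use for exact implementation. Once an error is allowed, the answer depends on whether a majority can collude.

**Theorem 2.** *Let $\delta,\varepsilon\in(0,1/2)$ and $k\le(1/2-\delta)n$. Every target has a $k$-resilient sequential public conversation with error $\varepsilon$ and cost $O(\delta^{-2}\log(1/\varepsilon))$.*

**Theorem 3.** *Fix $\gamma>0$, and suppose that $|K_\omega|\le k$ for all $\omega$. If a $k$-resilient public conversation of cost $c$ satisfies $o(y)-o(z)\ge\gamma$ whenever $f(y)=1$ and $f(z)=0$, then*
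$$D(f)=O(c^3+c\log n).$$
*If the conversation is sequential, then $D(f)=O(c\log n)$. The constants depend only on $\gamma$.*

Error $\varepsilon<1/2$ gives $\gamma=1-2\varepsilon$. So when there are opposed advocates and all dissenters can collude, Theorems 1 and 3 determine the cost of sequential public conversation with bounded error up to a factor $O(\log n)$. Example 1 shows that the logarithm in Theorem 3 cannot be removed. Our main result shows that no such theorem holds for a private mediator.

**Theorem 4.** *For every $\delta\in(0,1/2)$ there are games with opposed advocates, arbitrarily large $n$, a uniform prior, and targets taking each value on half of the states, such that the following hold for all $k\ge(1/2+\delta)n$.*

*(a) For every $\varepsilon\in(0,1/2)$ there is a $k$-resilient protocol with error $\varepsilon$ and cost $O(\log(1/\varepsilon))$. Its questions have total length $O(\log n\cdot\log(1/\varepsilon))$.*

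*(b) For every fixed $\varepsilon<1/2$, a $k$-resilient public conversation that recommends the target action with probability at least $1-\varepsilon$, averaged over the prior, has cost $\Omega(n^{1/3})$. If it is sequential, it has cost $\Omega(n/\log n)$.*

*(c) The target can be implemented with error $0$, and $C_k(f)=\Theta(n)$.*

If the receiver earns 1 for playing the target action and 0 otherwise, she follows the recommendations in (a), and (b) bounds her payoff from short public conversations. Finally, privacy does not always give such a saving.

**Theorem 5.** *For every $\delta\in(0,1/2)$ there are games with opposed advocates and arbitrarily large $n$, and targets that have an $n$-resilient protocol with error $0$, with the following property. For every fixed $\varepsilon<1/2$ and all $k\ge(1/2+\delta)n$, every $k$-resilient protocol with error $\varepsilon$ has cost $\Omega(n/\log n)$.*

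The theorems are proved in Sections 4–8. All the lower bounds use one two-party problem, the *KW game* of $f$. Alice holds a state $y$ with $f(y)=1$, and Bob holds a state $z$ with $f(z)=0$. They must agree on a *separating* sender, meaning an $i$ with $x_i^y=1$ and $x_i^z=0$. Equivalently, $i$ dissents in neither state. By the theorem of Karchmer and Wigderson [16], which also holds for partial functions, the deterministic communication complexity of this game is $D(f)$. Here the answer must be determined by the transcript.

## 4 Proof of Theorem 1

Intuitively, until the mediator questions a separating sender, everything it has heard could come either from dissenters lying in $y$ or from dissenters lying in $z$. A resilient mediator must therefore solve the KW game.

### 4.1 The lower bound

Consider a $k$-resilient protocol with error 0 and cost $c\le k$. We must show that $t(f)\le2c$ and $D(f)\le3c$.

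**Lemma 1.** *Suppose that, along a path from the root to a leaf, every answer of a sender outside $K_\omega$ has positive probability under its honest strategy in $\omega$. Then the leaf recommends $f(\omega)$.*

*Proof.* At most $c\le k$ dissenters speak on the path. If they answer uniformly at random and everyone else is honest, the path has positive probability. Honest play recommends $1-f(\omega)$ with probability 0. By (R), so does this deviation. ∎

Choose one path ending in 0 and one ending in 1. By Lemma 1, for every $\omega$ the path ending in $1-f(\omega)$ has a speaker outside $K_\omega$. The speakers on the two paths thus form a jury, and $t(f)\le2c$.

To solve the KW game, Alice and Bob walk down the tree, taking the first child of every chance node. At a query to $i$, they exchange $x_i^y$ and $x_i^z$, and stop if $i$ is separating. Otherwise, if $x_i^y=1$, Alice announces an answer in the support of $i$'s honest strategy in $y$. If $x_i^y=0$, Bob does the same for $z$.

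If they reached a leaf, Lemma 1 would apply to both $y$ and $z$, which is impossible. So they find a separating sender within $3c$ bits.

### 4.2 The upper bound

In each conversation below, honest play yields $f(\omega)$ with certainty. It suffices to check that at most $k$ dissenters cannot change the result.

**Voting.** If $n\ge2k+1$, ask $2k+1$ senders for $f(\omega)$ and follow the majority.

If $n\le2k$, ask every sender for $f(\omega)$. Say that a state $\omega$ *explains* the votes if the senders who voted against $f(\omega)$ form a subset of $K_\omega$ of size at most $k$. Recommend 1 exactly when some state with target 1 explains the votes.

This works unless two states $y,z$ with $f(y)=1$ and $f(z)=0$ explain the same votes. In that case $S$ is partitioned into $A\subseteq K_y$ and $B\subseteq K_z$, each of size at most $k$. This is the obstruction identified in [5]. Take any $k$-resilient protocol with error 0, and let $A$ play as if the state were $z$ and $B$ as if it were $y$. By (R) in $y$ the recommendation is surely 1, and by (R) in $z$ it is surely 0, a contradiction.

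**Debating.** Suppose that $t(f)$ and $D(f)$ are finite, and fix a smallest jury and a shallowest formula. Every juror announces $f(\omega)$, which divides the jury into two camps. While both camps are nonempty, one juror from each debates as follows.

1. Starting at the output gate, the supporter of 1 selects an input of each OR gate reached, and the supporter of 0 selects an input of each AND gate reached.
2. When they reach a variable $x_i$, sender $i$ is asked for $x_i^\omega$.
3. The juror whose claim differs from this answer is eliminated.

The surviving camp's action is recommended.

An honest juror always selects a subformula whose value on $x^\omega$ is $f(\omega)$, if there is one. In a debate involving an honest juror, every subformula reached has this value. At that juror's gates some input has it, and at the opponent's gates both do. The sender asked in step 2 is therefore not a dissenter, and answers $f(\omega)$.

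Some juror is not a dissenter, and that juror is never eliminated. The cost is at most $t(f)+(t(f)-1)(D(f)+1)\le t(f)(D(f)+2)$. ∎

## 5 Proof of Theorem 2

Intuitively, the error gives every sender something to lose, and a small random committee can take it away from a liar. Let $q=\lceil\ln(2/\varepsilon)/(2\delta^2)\rceil$. All draws below are uniform and independent.

1. Sender 1 is asked for $f(\omega)$.
2. Up to $q$ senders are drawn, each after the previous answer, and asked for $f(\omega)$. This stage stops at the first answer that differs from the opening answer.
3. If all answers agree, the announced action is recommended with probability $1-\varepsilon$, and the other action with probability $\varepsilon$.
4. Otherwise, exactly one of the opening answer and the last answer is false. Every sender knows its author $\lambda$. Now $q$ senders are drawn and asked for $1-x_\lambda^\omega$, and the majority answer is recommended, with ties broken arbitrarily.

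The cost is at most $2q+1$. Under honest play the error is $\varepsilon$, and each action has probability at least $\varepsilon$.

Let $K$ be a coalition of at most $k$ senders who strictly prefer $a$. Conditional on no lie in steps 1–2, action $a$ has its honest probability. Now condition on any history that ends with the first lie. If that lie is the opening answer, step 4 is avoided only if all $q$ subsequent draws belong to $K$, which has probability at most $2^{-q}$. If the first lie occurs in step 2, step 4 follows immediately.

In step 4 we have $\lambda\in K$, so honest committee members answer $1-a$. By Hoeffding's inequality, $K$ holds at least half of the seats with probability at most $e^{-2\delta^2q}$. After a lie, action $a$ therefore has probability at most
$$2^{-q}+e^{-2\delta^2q}\le2e^{-2\delta^2q}\le\varepsilon.$$
This is at most its honest probability, so (R) holds. ∎

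## 6 Proof of Theorem 3

In a public conversation, every node starts a subgame with a well-defined value. Alice and Bob will walk down the tree while keeping Alice's value above Bob's. The next lemma lets them choose a child cheaply.

**Lemma 2.** *Let $0<\eta<1/2$. If Alice holds $a\in[0,1]^s$ and Bob holds $b\in[0,1]^s$, they can deterministically find, with $O(\log(s/\eta))$ bits, an index $j$ such that*
$$a_j-b_j\ge\frac1s\sum_l(a_l-b_l)-\eta.$$

*Proof.* Put $Q=\lceil2/\eta\rceil$, $A_j=\lfloor Qa_j\rfloor$ and $B_j=\lceil Qb_j\rceil$. The players exchange $\sum_j A_j$ and $\sum_j B_j$, and compute $G=\lceil\frac1s\sum_j(A_j-B_j)\rceil$. In $[s]\times\{-2Q,\dots,2Q\}$, they form the sets
$$X=\{(j,h):h\le A_j\},\qquad X'=\{(j,h):h\le B_j+G-1\}.$$
Both know the two sizes, and $|X|>|X'|$.

Every threshold function on $T$ variables has a monotone formula of depth $O(\log T)$ [3]. Playing the KW game for the threshold $|X|$, they find $(j,h)\in X\setminus X'$ with $O(\log(sQ))$ bits. Then $A_j-B_j\ge G$, so
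$$a_j-b_j\ge\frac GQ\ge\frac1s\sum_l(a_l-b_l)-\frac2Q.\qquad∎$$

*Proof of Theorem 3.* Merge consecutive chance nodes. Each path then has at most $c$ rounds and $c+1$ chance nodes.

For $x\in\{0,1\}^n$, define $V_x(u)$ by backward induction. At a leaf it is the recommendation, and at a chance node it is the expectation over the children. At a round it is the value of the matrix game in which the speakers with $x_i=1$ jointly maximize $V_x$ of the child and the other speakers jointly minimize it.

Let $x=x^y$ and $x'=x^z$. In state $y$ the minimizers are exactly $K_y$, and they can hold the probability of 1 to at most $V_x(\text{root})$. Since $|K_y|\le k$, (R) gives $V_x(\text{root})\ge o(y)$. Symmetrically, $V_{x'}(\text{root})\le o(z)$. Thus the *gap* $V_x(u)-V_{x'}(u)$ is at least $\gamma$ at the root, and it is 0 at every leaf.

Put $\eta=\gamma/(10c)$. Alice and Bob move down from a node $u$ as follows.

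**Chance nodes.** By Hoeffding's inequality and a union bound over $\{0,1\}^n$, there is a list of $O(n/\eta^2)$ children whose average value is within $\eta$ of the value of $u$ for every preference vector. Fix such a list in advance and apply Lemma 2 to it. This costs $O(\log(nc))$ bits and reduces the gap by at most $3\eta$.

**Rounds.** Suppose that the round has $b$ bits. The players exchange $x_i$ and $x_i'$ for its speakers, and stop if one is separating. Otherwise, write the joint announcement as $(\alpha,\beta)$, where $\alpha$ is the part sent by speakers with $x_i=1$. Let $u_{\alpha\beta}$ be the corresponding child.

Put $\theta=\gamma b/(4c)$. Sample from the maximizers' optimal strategy, as in [17]. Hoeffding's inequality and a union bound over the at most $2^b$ values of $\beta$ give a list $\alpha_1,\dots,\alpha_s$, with $s=O(b/\theta^2)$, such that
$$\frac1s\sum_jV_x(u_{\alpha_j\beta})\ge V_x(u)-\theta\quad\text{for every }\beta.$$
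Alice sends such a list, using $sb=O(c^2)$ bits.

No speaker is separating, so all bits controlled by the minimizers under $x'$ belong to $\beta$. Take their optimal strategy and set the remaining bits of $\beta$ to 0. The resulting distribution satisfies $\mathbb E_\beta V_{x'}(u_{\alpha\beta})\le V_{x'}(u)$ for every $\alpha$. Hence Bob can send a $\beta$ with
$$\frac1s\sum_jV_{x'}(u_{\alpha_j\beta})\le V_{x'}(u).$$
They apply Lemma 2 to the children $u_{\alpha_j\beta}$. The round costs $O(c^2)$ bits and reduces the gap by at most $\theta+\eta$.

If $b=1$, the maximizers have a pure optimal strategy. Alice can then take $s=1$, Lemma 2 is not needed, and the round costs $O(1)$ bits.

Along any path the gap falls by at most
$$3\eta(c+1)+\eta c+\gamma/4<\gamma.$$
The players therefore stop at a separating sender before reaching a leaf. They use $O(c^3+c\log(nc))$ bits, or $O(c\log(nc))$ in the sequential case. This proves the theorem for $c\le n$. For $c>n$, we have shown that a separating sender always exists. Alice can then send $x$ and Bob can name one, so $D(f)=O(n)$. ∎

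## 7 Proof of Theorem 4

The idea is to have one advocate defend a coloring of the edges of a graph. The mediator asks for the colors around a vertex, and shows the other advocate a single edge at that vertex. If a valid global coloring exists, the color given to the edge reveals nothing about which endpoint was chosen. In the other states, every acceptable answer reveals something. The test depends on the endpoint staying hidden.

### 7.1 The game

Let $d=1024$ and $r=2^{384}$. By [18], there are arbitrarily large $d$-regular bipartite graphs whose nontrivial eigenvalues have absolute value at most $2\sqrt{d-1}\le d/16$. Take one, with sides $L$ and $R$ of size $N\ge8$ and edge set $E$. Write $m=|E|=dN$, and let $E(v)$ be the set of edges at $v$. By the expander mixing lemma, the number $e(U)$ of edges inside a set $U$ of at most $N/8$ vertices satisfies
$$e(U)\le\frac{d|U|^2}{4N}+\frac d{16}\cdot\frac{|U|}2\le\frac{d|U|}{16}.\tag{1}$$

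The states are the pairs $(1,y)$ and $(0,z)$, where $y,z\in\mathbb Z_r^E$ are edge colorings. The target is the first coordinate.

For every vertex $v$ and local coloring $\alpha\in\mathbb Z_r^{E(v)}$ there is a sender $(v,\alpha)$, called a *witness*. All preferences are strict.

- In state $(1,y)$, the witness prefers 1 exactly when $\alpha=y|_{E(v)}$.
- In state $(0,z)$, it prefers 1 exactly when $\alpha$ *fits* $z$. For $v\in L$, this means that $\alpha$ differs from $z$ on at most $d/4$ edges. For $v\in R$, it means that $\alpha$ agrees with $z$ on at most $d/4$ edges.

There are $n_0=2Nr^d$ witnesses. Add $A=\lceil n_0/(4\delta)\rceil$ senders who always prefer 1, and $A$ who always prefer 0. Call one of the former *Pro* and one of the latter *Con*. Then $n=n_0+2A=\Theta(N)$. In every state, the number of senders who prefer a given action is at most
$$A+n_0=\frac n2+\frac{n_0}2\le\Big(\frac12+\delta\Big)n.\tag{2}$$

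### 7.2 The private protocol

Let $\ell=\lceil32\ln(1/\varepsilon)\rceil$.

1. For $j=1,\dots,\ell$, independently draw a uniform edge $e_j$ and a uniform endpoint $v_j$ of it.
2. Show Pro only the vertices, and ask for colorings $\alpha_j\in\mathbb Z_r^{E(v_j)}$.
3. Show Con only the edges, and ask for colors $g_j\in\mathbb Z_r$.
4. Ask each witness $(v_j,\alpha_j)$ which action it prefers.
5. Trial $j$ *succeeds* if its witness answered 1 and, in addition, either $v_j\in L$ and $\alpha_j(e_j)\ne g_j$, or $v_j\in R$ and $\alpha_j(e_j)=g_j$. Recommend 1 exactly when at least $3\ell/8$ trials succeed.

The honest strategies are as follows.

- Witnesses report their preferences.
- In state $(1,y)$, Pro answers $y|_{E(v_j)}$ and Con answers $y(e_j)$.
- In state $(0,z)$, Con answers $z(e_j)$. Pro draws the $\alpha_j$ independently. If $v_j\in L$, then $\alpha_j$ is uniform among the colorings that differ from $z$ on exactly $d/4$ edges. If $v_j\in R$, it is uniform among those that agree with $z$ on exactly $d/4$ edges.

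**Proof of correctness.** Under honest play the trials are independent. Each succeeds with probability $1/2$ in a state $(1,y)$ and $1/4$ in a state $(0,z)$. By Hoeffding's inequality the error is at most $e^{-\ell/32}\le\varepsilon$. The cost is $\ell((d+1)\log_2r+1)$. The vertices and edges need to be sent only once, so the questions have total length $O(\ell\log n)$.

We verify (R) for coalitions of every size. Witnesses speak last, and the recommendation is nondecreasing in their answers. A witness in a like-minded coalition thus does best for that coalition by answering honestly, and learns nothing in time to help Pro or Con. Since Pro and Con are never like-minded, four cases remain.

*Pro deviates in $(1,y)$.* A trial with $\alpha_j\ne y|_{E(v_j)}$ fails, because its witness answers 0. The other trials are unaffected.

*Con deviates in $(1,y)$.* Condition on the edges and on Con's answers. The endpoints are still independent and uniform, and in each trial exactly one of the two endpoints gives a success. The outcome is unchanged.

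*Pro deviates in $(0,z)$.* Condition on the vertices and on Pro's answers. The edges are independent, with $e_j$ uniform in $E(v_j)$. Trial $j$ fails if $\alpha_j$ does not fit $z$, and otherwise succeeds with probability at most $1/4$.

*Con deviates in $(0,z)$.* Condition on the edges and on Con's answers. The trials are independent. If $g_j=z(e_j)$, the success probability is $1/4$. Otherwise it is at least $3/8$, since the trial succeeds whenever $v_j\in L$ and $\alpha_j(e_j)=z(e_j)$.

For independent trials, the probability of reaching the threshold is nondecreasing in each success probability. So no deviation is profitable, which proves (a). ∎

### 7.3 The depth of the target

**Proposition 1.** *In this game, $m\le D(f)<\infty$.*

Given $y$ and $z$, define $w(y,z)\in\{\pm1\}^E$ by setting $w_e=1$ exactly when $y(e)=z(e)$. Say that $w\in\{\pm1\}^E$ *violates* $v\in L$ if more than $d/4$ edges at $v$ have $w_e=-1$. It violates $v\in R$ if more than $d/4$ edges at $v$ have $w_e=1$.

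The separating senders for $(1,y)$ and $(0,z)$ are exactly the witnesses $(v,y|_{E(v)})$ such that $w(y,z)$ violates $v$. Some vertex is always violated, since otherwise the number of edges with $w_e=1$ would be both at least $3m/4$ and at most $m/4$. Hence $D(f)<\infty$.

For the lower bound, identify real functions on $\{\pm1\}^E$ with multilinear polynomials, and write $\chi_T=\prod_{e\in T}w_e$.

**Lemma 3.** *There are polynomials $P$ and $P_v$, for $v\in L\cup R$, such that:*

*(i) the coefficient of $\chi_E$ in $P$ is $1$;*

*(ii) $\deg P_v\le m-m/128$;*

*(iii) $P(w)=P_v(w)$ whenever $w$ violates $v$.*

*Proof.* The assignments to $E(v)$ that do not violate $v$ form a Hamming ball of radius $d/4$. No nonzero polynomial of degree at most $d/4$ vanishes on this ball. To see this, use $0/1$ coordinates with the center of the ball as origin, and evaluate at the indicator vector of a minimal monomial with nonzero coefficient.

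The characters of degree at most $d/4$ are therefore linearly independent on the ball. It follows that a function supported on the ball can be given any prescribed Fourier coefficients in these degrees. Choose such a function $1+\psi_v$, in the variables $E(v)$, so that every monomial of $\psi_v$ has degree greater than $d/4$. Then
$$\psi_v(w)=-1\quad\text{whenever $w$ violates $v$}.\tag{3}$$

For a vertex set $U$ with $|U|\le N/8$, let $\psi_U=\prod_{u\in U}\psi_u$. When we multiply one monomial from each factor, a variable cancels only if both endpoints of its edge lie in $U$. By (1), every monomial of $\psi_U$ has degree at least
$$d|U|/4-2e(U)\ge d|U|/8.\tag{4}$$

Put $s=\lfloor N/8\rfloor\ge N/16$, and define
$$\mu=\sum_{|U|\le s}\psi_U,\qquad\mu_v=\sum_{|U|=s,\ v\notin U}\psi_U.$$
By (4), the constant coefficient of $\mu$ is 1, contributed by $U=\emptyset$. Also by (4), every monomial of $\mu_v$ has degree at least $ds/8\ge m/128$.

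Suppose that $w$ violates $v$. By (3), the terms of $\mu(w)$ indexed by $U$ and $U\cup\{v\}$ cancel whenever $v\notin U$ and $|U|<s$. Hence $\mu(w)=\mu_v(w)$.

Multiplication by $\chi_E$ sends $\chi_T$ to $\chi_{E\setminus T}$. So $P=\chi_E\mu$ and $P_v=\chi_E\mu_v$ satisfy (i)–(iii). ∎

*Proof of Proposition 1.* For a polynomial $Q$, let $M[Q]$ be the matrix whose $(y,z)$ entry is $Q(w(y,z))$. Let $I$ and $J$ be the $r\times r$ identity and all-ones matrices. Then $M[\chi_T]$ is a tensor product, with a factor $2I-J$ for each $e\in T$ and a factor $J$ for each $e\notin T$. Its rank is at most $r^{|T|}$. Since $r^{1/128}=8$, property (ii) gives
$$\operatorname{rank}M[P_v]\le2^mr^{m-m/128}=(r/4)^m.$$

The matrix $\Pi=I-J/r$ has rank $r-1$, and satisfies $\Pi J=0$ and $\Pi(2I-J)=2\Pi$. By (i), $\Pi^{\otimes m}M[P]=2^m\Pi^{\otimes m}$. Therefore
$$\operatorname{rank}M[P]\ge(r-1)^m\ge(r/2)^m.$$

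An optimal protocol for the KW game partitions the pairs $(y,z)$ into at most $2^{D(f)}$ rectangles. On each rectangle some fixed vertex $v$ is violated, so by (iii) $M[P]$ agrees there with $M[P_v]$. Restricting a matrix to a rectangle does not increase its rank, and rank is subadditive. Thus
$$(r/2)^m\le2^{D(f)}(r/4)^m,$$
which gives $D(f)\ge m$. ∎

### 7.4 Parts (b) and (c)

Since $m=\Theta(n)$, part (c) follows from Proposition 1 and Theorem 1. The debate of Section 4.2 supplies a protocol with error 0.

For (b), take a $k$-resilient public conversation with average error at most $\varepsilon$. For $h\in\mathbb Z_r^E$, add $h$ to the coloring in every state, and add $h|_{E(v)}$ to the coloring of every witness at $v$. This preserves both the preferences and the target. Relabeling the conversation in this way therefore gives another $k$-resilient conversation.

Now draw $h$ uniformly and publicly, and run the relabeled conversation. Property (R) holds for every $h$, so it holds for the mixture. The cost is unchanged, and a sequential conversation stays sequential. The new outcome is a constant $o_1$ on states with target 1 and a constant $o_0$ on states with target 0, where
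$$\tfrac12(1-o_1)+\tfrac12o_0\le\varepsilon.$$
Hence $o_1-o_0\ge1-2\varepsilon$. By (2), Theorem 3 applies, and $D(f)=\Omega(n)$ gives both bounds. ∎

## 8 Proof of Theorem 5

A private mediator need not yield a short deterministic solution of the KW game, but it does yield a randomized one.

**Lemma 4.** *Suppose that $|K_\omega|\le k$ for all $\omega$, and that $f$ has a $k$-resilient protocol with error $\varepsilon$ and cost $c$. Then, using shared randomness and $3c$ bits, Alice and Bob can find a separating sender with probability at least $1-2\varepsilon$, and otherwise report failure.*

*Proof.* Consider two runs of the protocol. In the first, senders with $x_i^y=1$ use their honest strategies for $y$, and the others use their honest strategies for $z$. This is a deviation by $K_y$ in $y$, so it recommends 1 with probability at least $1-\varepsilon$.

The second run is the same, except that separating senders use their strategies for $z$. This is a deviation by $K_z$ in $z$, so it recommends 1 with probability at most $\varepsilon$.

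The two runs can be coupled to coincide until a separating sender is queried. That event therefore has probability at least $1-2\varepsilon$. Alice and Bob simulate the first run until it occurs, using shared randomness at chance nodes. At a query to $i$ they exchange $x_i^y$ and $x_i^z$. If $i$ is not separating, Alice samples the answer when $x_i^y=1$, and Bob does so otherwise. ∎

We use a result of Göös and Pitassi [15, Theorems 1 and 3, and Section 1.7]. For arbitrarily large $N$, there is a two-party search problem on a finite set $Y\times Z$ with two properties:

- Its randomized communication complexity, with error $1/4$, is $\Omega(N/\log N)$.
- The set $Y\times Z$ is covered by $n_0=O(N)$ rectangles $Y_i\times Z_i$, on each of which a single answer is valid.

We turn this cover into a KW game in the standard way [12]. The state space is the disjoint union of $Y$ and $Z$, with $f=1$ on $Y$ and $f=0$ on $Z$. Preferences are strict. Sender $i$ prefers 1 in $y\in Y$ exactly when $y\in Y_i$, and prefers 0 in $z\in Z$ exactly when $z\in Z_i$. Add advocates as in Section 7.1, so that (2) holds and $n=O(N)$.

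The separating senders for $(y,z)$ correspond to the rectangles that contain $(y,z)$. One always exists, so $D(f)<\infty$, and the debate of Section 4.2 is an $n$-resilient protocol with error 0.

Given a $k$-resilient protocol with error $\varepsilon$ and cost $c$, a constant number of repetitions of Lemma 4 solves the search problem with error $1/4$ and $O(c)$ bits. Hence $c=\Omega(N/\log N)=\Omega(n/\log n)$. ∎

## 9 Conclusion

In games with opposed advocates, we determined up to a constant factor the communication needed to implement a deterministic outcome exactly and resiliently. When a small error is allowed and a majority can collude, private questioning can reduce the cost from nearly linear, for sequential public conversation, to constant.

Several questions remain open. We do not have a characterization of the cost for a private mediator with bounded error, for which Lemma 4 gives only a lower bound. We do not know whether the two bounds in Theorem 4(b) can be raised to $\Omega(n)$. Our results also do not address strong resilience, partially informed senders, or more than two actions.

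## References

1. I. Abraham, D. Dolev, R. Gonen and J. Y. Halpern. Distributed computing meets game theory: robust mechanisms for rational secret sharing and multiparty computation. PODC, 2006.
2. I. Abraham, D. Dolev and J. Y. Halpern. Lower bounds on implementing robust and resilient mediators. TCC, 2008.
3. M. Ajtai, J. Komlós and E. Szemerédi. Sorting in $c\log n$ parallel steps. *Combinatorica*, 1983.
4. M. Alekhnovich and A. Razborov. Lower bounds for polynomial calculus: non-binomial case. FOCS, 2001.
5. I. Arieli, I. Geffner and M. Tennenholtz. Resilient information aggregation. TARK, 2023. arXiv:2307.05054.
6. R. Aumann and S. Hart. Long cheap talk. *Econometrica*, 2003.
7. J. Brown-Cohen, G. Irving, S. C. Marshall, I. Newman, G. Piliouras and M. Szegedy. Debate is efficient with your time. arXiv:2602.08630, 2026.
8. R. Canetti, B. Riva and G. Rothblum. Refereed delegation of computation. *Information and Computation*, 2013.
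9. S. F. de Rezende, O. Meir, J. Nordström, T. Pitassi, R. Robere and M. Vinyals. Lifting with simple gadgets and applications to circuit and proof complexity. FOCS, 2020. arXiv:2001.02144.
10. R. Fadel and I. Segal. The communication cost of selfishness. *Journal of Economic Theory*, 2009.
11. U. Feige and J. Kilian. Making games short. STOC, 1997.
12. A. Gál. A characterization of span program size and improved lower bounds for monotone span programs. *Computational Complexity*, 2001.
13. J. Glazer and A. Rubinstein. Debates and decisions: on a rationale of argumentation rules. *Games and Economic Behavior*, 2001.
14. O. Goldreich, S. Micali and A. Wigderson. Proofs that yield nothing but their validity. *Journal of the ACM*, 1991.
15. M. Göös and T. Pitassi. Communication lower bounds via critical block sensitivity. STOC, 2014. arXiv:1311.2355.
16. M. Karchmer and A. Wigderson. Monotone circuits for connectivity require super-logarithmic depth. *SIAM Journal on Discrete Mathematics*, 1990.
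17. R. Lipton and N. Young. Simple strategies for large zero-sum games with applications to complexity theory. STOC, 1994.
18. A. Marcus, D. Spielman and N. Srivastava. Interlacing families I: bipartite Ramanujan graphs of all degrees. *Annals of Mathematics*, 2015.
19. T. Pitassi and R. Robere. Strongly exponential lower bounds for monotone computation. STOC, 2017.
20. T. Pitassi and R. Robere. Lifting Nullstellensatz to monotone span programs over any field. STOC, 2018.
21. A. Razborov. Applications of matrix methods to the theory of lower bounds in computational complexity. *Combinatorica*, 1990.
22. I. Segal. Nash implementation with little communication. *Theoretical Economics*, 2010.
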